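# Worst-Case Capacity Gaps of Orthogonal Amplify-and-Forward Cooperation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the rate regions of the two orthogonal amplify-and-forward (AF) schemes of Mesbah and Davidson can be enlarged. The setting is the single-antenna Gaussian cooperative multiple access channel with known gains and independent noises. For two users, no code enlarges the region of the original scheme by more than a factor of 4, or that of the modified scheme by more than $\kappa\approx3.361$. The second factor becomes 3 if both direct signal-to-noise ratios (SNRs) are at least $1/9$. All three constants are tight, and no linear relaying protocol, even a full-duplex one, has a worst-case factor below $\kappa$ over all channels. For $N$ users with arbitrary inter-user gains and direct SNRs of at least $\Gamma>0$, the worst-case factor of orthogonal linear relaying is at least $N(N+1)/2$. Scalar AF along one route per user attains this value asymptotically as either $N$ or $\Gamma$ grows.**

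***Index Terms*—Amplify-and-forward relaying, cooperative multiple access, capacity region, multiplicative gap.**

## I. Introduction

Users that share a destination can increase their rates by relaying for one another [1]. The simplest way to do so is orthogonal amplify-and-forward (AF) cooperation [2], in which one node transmits at a time, each block carries one message, and a relay merely rescales what it hears. Mesbah and Davidson [3] studied the jointly optimal power and channel resource allocation for a two-user scheme of this kind. They found that one of its two relaying blocks is always left empty, and they obtained a larger rate region by removing that block. Their work leaves open how much further the region could be enlarged, either by a better AF protocol or by giving up AF and orthogonality altogether.

The strongest related guarantees concern other schemes or other networks. Tuninetti [4] determined the two-user capacity region to within 2 bits for full-duplex nodes and 4.82 bits for half-duplex nodes. Those results use relays that decode or compress, and an additive gap gives no information at low SNR. El Gamal, Mohseni and Zahedi [5] found the best linear relaying rate of a single frequency-division relay channel. Niesen and Diggavi [6] showed that bursty AF, an idea due to Schein [7], is within a factor of 14 of capacity in symmetric diamond networks. Ezzeldin, Sengupta and Fragouli [8] showed that with one source and $M$ full-duplex relays, the best decode-and-forward route retains a fraction $1/(\lfloor M/2\rfloor+1)$ of capacity, up to an additive constant.¹ To our knowledge, no tight factor is known for the rate region of orthogonal AF cooperation.

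In this paper we will find such factors. Although the two-user capacity region is unknown, its worst-case ratio to the regions in [3] can be computed exactly (see Section III and Table I). We will also find the largest gain available to codes that keep the transmitters orthogonal, and we will show that the modified scheme of [3] has the best worst-case factor of any linear relaying protocol (see Section IV).

We then turn to $N$ users whose direct SNRs have a positive lower bound (see Section V). Applying [8] to each user separately would give a factor of order $N^3$ at high SNR, because $N$ users share the frame and a route can occupy $N$ blocks. We will show that the true factor is asymptotically $N(N+1)/2$, by constructing a single nested family of cuts that accounts for all the users together.

¹See [9] for a multiplicative bound for general networks with decoding relays, [10] for an additive bound for full-duplex AF, and [11] for relay selection in diamond networks.

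**TABLE I. Exact worst-case factors for two users ($\kappa\approx3.361$)**

| Competing codes | Lower bound $\Gamma$ on the direct SNRs | Original scheme | Modified scheme |
|---|---|---|---|
| All codes | $\Gamma=0$ | $4$ | $\kappa$ |
| All codes | any $\Gamma\ge1/9$ | $4$ | $3$ |
| Orthogonal codes | $\Gamma=0$ | $\kappa$ | $\kappa$ |
| Orthogonal codes | any $\Gamma\ge1/4$ | $2$ | $2$ |

## II. System Model and Problem Formulation

Nodes $1,\dots,N$ have independent messages $W_1,\dots,W_N$ for Node 0, which does not transmit. In channel use $\ell$, Node $j$ receives

$$y_j(\ell)=\sum_{i\ne j}K_{ij}x_i(\ell)+z_j(\ell).$$

The gains are fixed and known to all nodes, and they may be zero. The noise samples are independent circular complex Gaussian variables. We normalize the noise variances and the average power constraints to one, so that $s_{ij}=|K_{ij}|^2$ is the SNR of link $(i,j)$. (In [3] this quantity is $\gamma_{ij}\bar P_i$.) Rates are in nats.

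Let $\mathcal C$ be the capacity region when each transmitted symbol may be any function of the node's message and its past observations. This permits full-duplex operation, coherent combining and joint decoding. Let $\mathcal C_\perp$ be the capacity region of *orthogonal codes*, in which each channel use is assigned in advance to a single transmitter. For two families of regions, the worst-case factor is

$$G(\mathcal A,\mathcal B;\Gamma)=\inf\{G:\ \mathcal A\subseteq G\,\mathcal B\ \text{ for every channel with }\min_i s_{i0}\ge\Gamma\}.$$

We will write $D(t,x)=t\ln(1+x/t)$, with $D(0,x)=0$, for the rate of a link of average SNR $x$ that is used for a fraction $t$ of the time. This function is nondecreasing in each argument. It is also concave and homogeneous of degree one, and hence superadditive. For $x\ge1$,

$$D(t,x)\le t\ln x+t\ln(1+1/t)\le t\ln x+1. \tag{1}$$

Until Section V we take $N=2$ and set $a=s_{10}$, $b=s_{20}$, $c=s_{12}$ and $d=s_{21}$. Suppose that Node 1 transmits in a block of fractional length $t$, and that Node 2 spends a part $y$ of its budget $b$ on forwarding that block. The rate of Node 1 is then

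$$A(t,y)=D\Big(t,\ a+\frac{cy}{t+c+y}\Big),\qquad A(0,y)=0.$$

For $t\in[0,1/2]$ and $y\in[0,b]$, the original and modified schemes of [3] achieve, respectively,

$$R_1\le A(t,y),\qquad R_2\le D(\tfrac12-t,\ b-y), \tag{2}$$

$$R_1\le A(t,y),\qquad R_2\le D(1-2t,\ b-y). \tag{3}$$

These are (13) and (22) of [3], with resource allocation parameter $2t$. The region $\mathcal R_{\rm o}$ of the original scheme is the union of the sets (2) and their mirror images, in which the nodes exchange roles. (By [3, Sec. III], allocations in which both nodes relay add nothing.) The region $\mathcal R_{\rm m}$ of the modified scheme is the convex hull of the sets (3) and their mirror images. Thus $\mathcal R_{\rm o}\subseteq\mathcal R_{\rm m}\subseteq\mathcal C_\perp\subseteq\mathcal C$.

We will use two standard forms of the cut-set bound [12], [4]. For each $(R_1,R_2)\in\mathcal C$ there is a $\rho\in[0,1]$ such that

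$$e^{R_1}-1\le(1-\rho^2)(a+c),\qquad e^{R_2}-1\le(1-\rho^2)(b+d), \tag{4a}$$

$$e^{R_1+R_2}-1\le a+b+2\rho\sqrt{ab}. \tag{4b}$$

For each $(R_1,R_2)\in\mathcal C_\perp$ there is a $\tau\in[0,1]$, the share of the channel uses given to Node 1, such that

$$R_1\le D(\tau,a+c),\qquad R_2\le D(1-\tau,b+d), \tag{5a}$$

$$R_1+R_2\le D(\tau,a)+D(1-\tau,b). \tag{5b}$$

Finally, define

$$g(\xi)=\ln\frac{(1+\xi)^2}{1+2\xi},\qquad \frac1\kappa=\max_{\xi>0}\frac{g(\xi)}{\xi}. \tag{6}$$

Here $g(\xi)$ is the AF rate over two hops of SNR $\xi$, so (6) is the familiar choice of a burst level; cf. [5]–[7]. The maximizer is $\xi_\star\approx1.535$, and $\kappa\approx3.361$. The proofs need only $\xi_\star>1$ and $3<\kappa<4$, which are established in Appendix A.

## III. Exact Factors for Two Users

The argument has three steps: an inequality that links the AF rate to the cut-set bound, an allocation that serves both users, and two examples that match the resulting bounds.

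### A. An inequality for one relay

*Lemma 1:* Suppose that $y\ge0$, $\rho\in[0,1]$, and

$$0<E\le\min\{(1-\rho^2)(a+c),\ a+y+2\rho\sqrt{ay}\}.$$

Then for every $t>0$,

$$a+\frac{cy}{t+c+y}\ge\frac{E^2}{t+2E}. \tag{7}$$

Consequently, for any $m>2$,

$$A(E/\xi_\star,\,y)\ge E/\kappa, \tag{8a}$$

$$A(t,y)\ge D(t,E/m)\quad\text{if }0<t\le(m-2)E. \tag{8b}$$

*Proof:* Let $S=c+y$. Since $2\rho\sqrt{ay}\le a+\rho^2y$, the hypothesis gives

$$E\le a+(1-\rho^2)c,\qquad E\le2a+(1+\rho^2)y. \tag{9}$$

Adding $y$ times the first inequality to $c$ times the second eliminates $\rho$, and yields $ES\le2(aS+cy)$. We also have $2E\le4a+S$. If $c\le y$ this follows by doubling the first inequality in (9), and if $c>y$ it follows by adding the two. Therefore

$$(at+aS+cy)(t+2E)\ge\Big(at+\frac{ES}2\Big)(t+2E)\ge\frac{Et}2(4a+S)+E^2S\ge E^2(t+S),$$

which is (7). It follows that $A(t,y)\ge t\,g(E/t)$, which gives (8a). If $t\le(m-2)E$, the right side of (7) is at least $E/m$, which gives (8b). ■

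Equality holds in (7) when $a=0$ and $c=y=E$. Thus, among all relay channels with a given cut-set value, two equal hops without a direct link are the worst for AF, at every block length.

### B. An allocation for both users

*Proposition 1:* For every two-user channel, $\mathcal C\subseteq4\mathcal R_{\rm o}$ and $\mathcal C\subseteq\kappa\mathcal R_{\rm m}$. If $\min\{a,b\}\ge1/9$, then $\mathcal C\subseteq3\mathcal R_{\rm m}$.

*Proof:* Let $m=4$ for the original scheme and $m=3$ for the modified scheme. By (2) and (3), any $t\le1/m$ leaves Node 2 a block of length at least $1/m$ for its own message.

Let $(R_1,R_2)$ satisfy (4), and put $E_i=e^{R_i}-1$. Then $D(1/m,E_i/m)=R_i/m$, and

$$E_1+E_2\le a+b+2\rho\sqrt{ab}\le2(a+b). \tag{10}$$

If $E_1\le ma$ and $E_2\le mb$, the choice $t=1/m$, $y=0$ achieves $(R_1,R_2)/m$.

Otherwise, by symmetry, we may assume that $E_1>ma$. Set $y=b-E_2/m$, so that Node 2 obtains at least $R_2/m$ for every $t\le1/m$. By (10),

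$$y\ge E_1/2-a>a/2.$$

In particular, $0<y\le b$. Concavity of the square root gives $\sqrt b\le\sqrt y+E_2/(2m\sqrt y)$. Substituting this in (10), and using $a/y\le2$, we obtain

$$E_1\le a+y+2\rho\sqrt{ay}-\Big(1-\frac{1+\sqrt2}{m}\Big)E_2\le a+y+2\rho\sqrt{ay}.$$

Together with (4a), this shows that Lemma 1 applies with $E=E_1$. There are two cases.

1. If $(m-2)E_1\ge1/m$, take $t=1/m$. By (8b), Node 1 obtains at least $R_1/m$.
2. If $(m-2)E_1<1/m$, take $t=E_1/\xi_\star$, which is less than $1/m$. By (8a), Node 1 obtains at least $E_1/\kappa\ge R_1/\kappa$.

Hence $(R_1,R_2)/\max\{m,\kappa\}$ is achievable. Since $3<\kappa<4$, the first two inclusions follow. If $m=3$ and $\min\{a,b\}\ge1/9$, then $E_1>3a\ge1/3$, so the second case cannot occur. ■

When both direct SNRs are at least $1/9$ (about $-9.5$ dB), this proof uses only $t=1/m$. In that range, equal block lengths and no time sharing already provide the stated guarantees.

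### C. Matching examples

*Proposition 2:* We have $G(\mathcal C,\mathcal R_{\rm o};\Gamma)=4$ for every $\Gamma\ge0$. Furthermore, $G(\mathcal C,\mathcal R_{\rm m};0)=\kappa$, and $G(\mathcal C,\mathcal R_{\rm m};\Gamma)=3$ for every $\Gamma\ge1/9$.

*Proof:* The upper bounds are in Proposition 1. For the lower bounds, first consider

$$a=d=0,\qquad b=c=\epsilon. \tag{11}$$

Half-duplex decode-and-forward achieves $(D(1/2,\epsilon),0)$. In (3) we have $A(t,y)\le t\,g(\epsilon/t)\le\epsilon/\kappa$, and in the mirror image $R_1=0$. Thus $R_1\le\epsilon/\kappa$ throughout $\mathcal R_{\rm m}$. Since $D(1/2,\epsilon)/\epsilon\to1$ as $\epsilon\to0$, the factor for $\Gamma=0$ is at least $\kappa$.

Now fix $\Gamma\ge0$, let $T$ be large, and consider

$$a=\Gamma,\qquad d=0,\qquad c=e^{T},\qquad b=e^{T^2}. \tag{12}$$

A full-duplex Node 2 can decode the message of Node 1 and send it, together with its own, in the next block. The destination treats the Gaussian codeword of Node 1 as noise. This achieves

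$$(R_1,R_2)=\big(T,\ T^2-T-\ln(1+\Gamma)\big). \tag{13}$$

By (1), $A(t,y)\le tT+O(1)$ and $D(u,b)\le uT^2+1$. In the mirror images of (2) and (3), we have $R_1\le\ln(1+\Gamma)$ and $R_2\le T^2/2+1$. Therefore

$$\frac{2R_1}{T}+\frac{2R_2}{T^2}\le1+O(1/T)\quad\text{on }\mathcal R_{\rm o}, \tag{14a}$$

$$\frac{2R_1}{T}+\frac{R_2}{T^2}\le1+O(1/T)\quad\text{on }\mathcal R_{\rm m}, \tag{14b}$$

where we used the fact that a linear inequality extends to the convex hull. At the point (13), the left sides tend to 4 and 3, respectively. ■

## IV. Limits for Orthogonal Codes and for Linear Relays

The schemes of [3] are both orthogonal and linear. In this section we examine what can be gained if one of these two properties is retained.

### A. Orthogonal codes with arbitrary relay processing

*Proposition 3:* For two users and $\mathcal R\in\{\mathcal R_{\rm o},\mathcal R_{\rm m}\}$, we have $G(\mathcal C_\perp,\mathcal R;0)=\kappa$, and $G(\mathcal C_\perp,\mathcal R;\Gamma)=2$ for every $\Gamma\ge1/4$.

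*Proof:* It suffices to prove the upper bounds for $\mathcal R_{\rm o}$ and the lower bounds for $\mathcal R_{\rm m}$.

Let $(R_1,R_2)$ satisfy (5). By (5b), either $R_1\le D(\tau,a)$ or $R_2\le D(1-\tau,b)$. By symmetry we may assume that $R_2=\theta D(1-\tau,b)$ for some $\theta\in[0,1]$. Put $u=1-\theta(1-\tau)\in[\tau,1]$ and $y=(1-\theta)b$. Homogeneity and superadditivity give

$$R_2=D(1-u,b-y),\qquad R_1\le D(\tau,a)+D(u-\tau,y)\le D(u,a+y).$$

Let $z=\min\{c,y\}$ and $E=a+z$. Using (5a) as well, we have $R_1\le D(u,E)\le E$.

Every $t\le u/2$ in (2) gives Node 2 a rate of at least $D((1-u)/2,b-y)\ge R_2/2$. If $R_1=0$, take $t=0$. Otherwise $u,E>0$, and Lemma 1 applies with $\rho=0$. If $E<u/3$, then $t=E/\xi_\star$ gives Node 1 at least $R_1/\kappa$, by (8a). If $E\ge u/3$, then $t=u/3$ gives it at least $D(u/3,E/3)\ge R_1/3$, by (8b). Hence $\mathcal C_\perp\subseteq\kappa\mathcal R_{\rm o}$.

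If $\min\{a,b\}\ge1/4$, take $t=u/2\le1/2$ instead. Then

$$a+\frac{cy}{t+c+y}\ge a+\frac{z^2}{t+2z}\ge a+\frac z2-\frac t4\ge\frac E2.$$

Node 1 therefore obtains at least $D(u/2,E/2)\ge R_1/2$, so $\mathcal C_\perp\subseteq2\mathcal R_{\rm o}$.

The lower bound $\kappa$ follows from (11), because the code used there is orthogonal. In the channel (12), half-duplex decode-and-forward with $\tau=1-1/T$ achieves $(T-1,0)$. By (14b), this gives the lower bound 2. ■

### B. Linear relays without orthogonality

We call a protocol *linear* if each transmitted symbol is the sum of an arbitrary function of the node's own message and a linear combination of its past observations. The coefficients are fixed in advance but may vary with time. Full-duplex operation, simultaneous transmission, mutual relaying and unlimited memory are all allowed. Let $\mathcal L\supseteq\mathcal R_{\rm m}$ be the region that these protocols achieve.

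*Proposition 4:* For two users, $G(\mathcal C,\mathcal L;0)=\kappa$.

*Proof:* The upper bound follows from Proposition 1. In Appendix B we show that on the channel (11), every linear protocol has $R_1\le\epsilon/\kappa$. The lower bound then follows as in Proposition 2. ■

More elaborate linear protocols may therefore help on particular channels, but they cannot improve the guarantee that the modified scheme provides over all channels.

## V. Extension to $N$ Users

In an *orthogonal linear* protocol, each channel use is assigned in advance to a pair $(k,j)$. That use is reserved for message $k$, and Node $j$ is the only transmitter. If $j=k$, the node sends a symbol of a codeword for $W_k$. Otherwise it sends a fixed linear combination of what it received in earlier uses reserved for message $k$. This class includes multiple routes, matrix relays and time sharing. We denote its region by $\mathcal L_\perp$. For $N=2$ it contains $\mathcal R_{\rm m}$.

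*Proposition 5:* For every $N\ge2$ and $\Gamma>0$,

$$\frac{N(N+1)}2\le G(\mathcal C,\mathcal L_\perp;\Gamma)\le\frac{N(N+1)}2+\frac{N\Delta}{\ln(1+\Gamma)},\qquad\Delta=\ln\Big(\frac{(N+1)^2}4+\frac1\Gamma\Big). \tag{15}$$

The upper bound holds even for scalar AF with one route per user.

For fixed $N$, the factor tends to $N(N+1)/2$ as $\Gamma\to\infty$. For fixed $\Gamma$, such as the value $1/2$ assumed in [3, Prop. 1], it equals $N^2/2+O(N\ln N)$. We prove the upper bound in the following subsections, and the lower bound in Appendix C.

### A. AF along routes

A route $\pi$ is a simple directed path from a user to Node 0. Let it have $L=L(\pi)$ hops, with SNRs $s_1,\dots,s_L$ and minimum SNR $s_{\min}(\pi)$. We give each hop a block of the same length, and each node on the route transmits with power $L$ during its block. The destination uses only the last block.

As is well known (e.g., [13]), each AF hop multiplies the signal's share of the total power by $\mathrm{SNR}/(1+\mathrm{SNR})$. The rate per source symbol is therefore

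$$w(\pi)=-\ln\Big(1-\prod_{l=1}^L\frac{Ls_l}{1+Ls_l}\Big)\ge\ln s_{\min}(\pi). \tag{16}$$

The inequality holds because the product is at least $e^{-1/s_{\min}}\ge1-1/s_{\min}$. (We take $\ln0=-\infty$.)

Let $\lambda_i$ be the minimum of $L(\pi)/w(\pi)$ over routes from Node $i$, and let $\pi_i$ attain it. The direct route shows that $0<\lambda_i\le1/\ln(1+\Gamma)$. With blocks of length $t_i=R_i/w(\pi_i)$, the total time used is $\sum_iL(\pi_i)t_i=\sum_i\lambda_iR_i$. The same sum bounds the average power of each node. Hence all rate vectors with

$$\sum_i\lambda_iR_i\le1 \tag{17}$$

are achievable, and it remains to bound this sum over $\mathcal C$.

### B. Constructing a cut

The argument in [8] obtains a cut by deleting all links below one threshold. Here the cost of a route depends on its length, so we give each node its own threshold and lower the thresholds as the cut grows.

*Lemma 2:* Let $\mathcal V$ be a set of $M$ users and let $u\in\mathcal V$. There is a set $\mathcal S\subseteq\mathcal V$ containing $u$ such that

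$$\lambda_u\sum_{v\in\mathcal S}\ln\sigma_v\le\sum_{l=M-|\mathcal S|+1}^{M}l,\qquad\text{where}\quad\sigma_v=\max_{j\in(\mathcal V\setminus\mathcal S)\cup\{0\}}s_{vj}. \tag{18}$$

*Proof:* We grow a directed tree with root $u$ and vertex set $\mathcal S$, starting from $\mathcal S=\{u\}$. Let $h(v)$ be the number of vertices on the tree path from $u$ to $v$, and let

$$\theta_{\mathcal S}(v)=h(v)+M-|\mathcal S|\ \ge h(v).$$

We maintain the following property: for each $v\in\mathcal S$, every link $(i,j)$ on the tree path to $v$ satisfies $\lambda_u\ln s_{ij}>\theta_{\mathcal S}(v)$. Initially there are no links, so the property holds.

Whenever some $v\in\mathcal S$ and $j\in\mathcal V\setminus\mathcal S$ satisfy $\lambda_u\ln s_{vj}>\theta_{\mathcal S}(v)$, we attach $j$ to $v$. The threshold of $j$ equals the previous threshold of $v$, and the thresholds of the existing vertices each decrease by one. The property is therefore preserved.

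When no further vertex can be attached, $\lambda_u\ln s_{vj}\le\theta_{\mathcal S}(v)$ for all $v\in\mathcal S$ and $j\in\mathcal V\setminus\mathcal S$. The same inequality holds for $j=0$. If it did not, the tree path to $v$ followed by the link $(v,0)$ would be a route $\pi$ with $h(v)$ hops. By (16), it would satisfy $\lambda_uw(\pi)>\theta_{\mathcal S}(v)\ge L(\pi)$, contrary to the definition of $\lambda_u$.

Thus $\lambda_u\ln\sigma_v\le h(v)+M-|\mathcal S|$ for every $v\in\mathcal S$. The $k$th vertex to enter the tree has $h(v)\le k$, and summing over $\mathcal S$ gives (18). ■

### C. Proof of the upper bound

For a set $\mathcal U$ of users, write $R(\mathcal U)=\sum_{i\in\mathcal U}R_i$. Let $\mathbf H$ be the matrix of gains from $\mathcal U$ to all other nodes, including Node 0. For a rate vector in $\mathcal C$, the cut-set bound [12] gives $R(\mathcal U)\le\ln\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^H)$ for some covariance $\mathbf Q$ of trace at most $|\mathcal U|$. We use $\mathbf Q\preceq|\mathcal U|\mathbf I$ and apply Hadamard's inequality to $\mathbf I+|\mathcal U|\mathbf H^H\mathbf H$. Since $|\mathcal U|(N+1-|\mathcal U|)\le(N+1)^2/4$, this yields

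$$R(\mathcal U)\le\sum_{v\in\mathcal U}\ln\Big(1+\frac{(N+1)^2}{4}\max_{j\notin\mathcal U}s_{vj}\Big). \tag{19}$$

We now partition the users. Set $\mathcal V_1=\{1,\dots,N\}$. Given a nonempty $\mathcal V_k$, choose a user in it with the largest $\lambda_i$, and call that value $\mu_k$. Apply Lemma 2 to this user and $\mathcal V_k$, obtaining a set $\mathcal S_k$ and numbers $\sigma_v$ for $v\in\mathcal S_k$. Put $\mathcal V_{k+1}=\mathcal V_k\setminus\mathcal S_k$. After some number $q$ of steps no users remain, and $\mu_1\ge\dots\ge\mu_q$. Set $\mu_{q+1}=0$ and $\mathcal U_k=\mathcal S_1\cup\dots\cup\mathcal S_k$.

If $v\in\mathcal S_l$ and $l\le k$, every node outside $\mathcal U_k$ belongs to $\mathcal V_{l+1}\cup\{0\}$. Hence $\max_{j\notin\mathcal U_k}s_{vj}\le\sigma_v$. Moreover, $\sigma_v\ge s_{v0}\ge\Gamma$. It follows from (19) that

$$R(\mathcal U_k)\le\sum_{v\in\mathcal U_k}(\ln\sigma_v+\Delta).$$

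Summing by parts, as in the greedy argument for polymatroids (e.g., [14]), we obtain

$$\begin{aligned}\sum_i\lambda_iR_i&\le\sum_{k}\mu_kR(\mathcal S_k)=\sum_k(\mu_k-\mu_{k+1})R(\mathcal U_k)\\&\le\sum_k\mu_k\sum_{v\in\mathcal S_k}(\ln\sigma_v+\Delta)\le\frac{N(N+1)}2+\frac{N\Delta}{\ln(1+\Gamma)}.\end{aligned}$$

The last step holds because the ranges of $l$ in the successive applications of (18) partition $\{1,\dots,N\}$. Together with (17), this proves the upper bound in (15). ■

## VI. Numerical Examples

The two channels simulated in [3] have $(a,b)=(0.32,0.32)$ and $(a,b)=(1.62,0.18)$. Both satisfy $\min\{a,b\}\ge1/9$, so no code can enlarge the regions of the modified scheme plotted there by more than a factor of 3. On the first channel, no orthogonal code can gain more than a factor of 2.

The constant $\kappa$ is approached at moderately low SNR. On the channel (11), half-duplex decode-and-forward exceeds the rate $R_1$ of every linear protocol by a factor of at least $\kappa\ln(1+2\epsilon)/(2\epsilon)$. This is about 3.06 at $-10$ dB and 3.33 at $-20$ dB. By contrast, our examples for the factors 4, 3 and $N(N+1)/2$ use widely separated gains, so those values should not be read as typical losses.

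## VII. Conclusion

We have determined the largest factor by which any code can enlarge the two-user regions of [3]. Removing the idle block lowers that factor from 4 to $\kappa\approx3.361$, which no linear protocol improves. When both direct SNRs are at least $1/9$ the factor is 3, which no orthogonal linear protocol improves. For $N$ users with direct SNRs of at least $\Gamma>0$, the factor for orthogonal linear relaying is asymptotically $N(N+1)/2$.

We have not determined the exact factor of the modified scheme for $0<\Gamma<1/9$, where it lies in $[3,\kappa]$. For $N\ge3$, the bounds in (15) do not coincide at finite $\Gamma$, and our upper bound does not cover $\Gamma=0$.

## Appendix A: Properties of $\xi_\star$ and $\kappa$

We have $g'(\xi)=2\xi/((1+\xi)(1+2\xi))$, and $g''(\xi)$ has the sign of $1-2\xi^2$. The function $\phi(\xi)=\xi g'(\xi)-g(\xi)$ has derivative $\xi g''(\xi)$. It therefore increases from $\phi(0)=0$ and then decreases to $-\infty$. Its unique positive zero is the maximizer $\xi_\star$ of $g(\xi)/\xi$. Since $\phi(1)=1/3-\ln(4/3)>0$, we have $\xi_\star>1$.

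The value $g(1)=\ln(4/3)>1/4$ shows that $\kappa<4$. Finally, the inequality $\ln(1+x)\le x/\sqrt{1+x}$ for $x\ge0$ gives

$$\frac{g(\xi)}\xi\le\frac{\xi}{(1+\xi)\sqrt{1+2\xi}}<\frac13,$$

because $(1+\xi)^2(1+2\xi)-9\xi^2=2\xi(\xi-1)^2+2\xi+1>0$. Hence $\kappa>3$.

## Appendix B: Linear Protocols on the Channel (11)

The reduction to scalar channels follows the method of [5]. Consider a linear protocol with $n$ channel uses. Node 1 hears only its own noise, so $\mathbf w=K_{12}\mathbf x_1$ is independent of $(W_2,\mathbf z_2,\mathbf z_0)$. Its covariance $\mathbf Q$ has trace at most $n\epsilon$. For some $n\times n$ matrix $\mathbf F$ and some function $\mathbf v$,

$$\mathbf y_0=\mathbf F(\mathbf w+\mathbf z_2)+\mathbf v(W_2)+\mathbf z_0 .$$

The first two terms are independent, so the power constraint of Node 2 implies that $\operatorname{tr}\mathbf F(\mathbf I+\mathbf Q)\mathbf F^H\le n\epsilon$. Revealing $W_2$ to the destination and using the Gaussian entropy bound, we obtain

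$$I(W_1;\mathbf y_0)\le\ln\det\big(\mathbf I+\mathbf F(\mathbf I+\mathbf Q)\mathbf F^H\big)-\ln\det(\mathbf I+\mathbf F\mathbf F^H).$$

Let $\mathbf F=\mathbf U\operatorname{diag}(f_i)\mathbf V^H$ be a singular value decomposition. Let $q_i$ be the diagonal entries of $\mathbf V^H\mathbf Q\mathbf V$, and put $p_i=f_i^2(1+q_i)$. Then $\sum_iq_i\le n\epsilon$ and $\sum_ip_i\le n\epsilon$. By Hadamard's inequality, the arithmetic-geometric mean inequality, and (6),

$$I(W_1;\mathbf y_0)\le\sum_i\ln\frac{1+p_i}{1+f_i^2}=\sum_i\ln\frac{(1+p_i)(1+q_i)}{1+p_i+q_i}\le\sum_ig\Big(\frac{p_i+q_i}2\Big)\le\frac{n\epsilon}\kappa .$$

Fano's inequality now gives $R_1\le\epsilon/\kappa$.

## Appendix C: Proof of the Lower Bound in (15)

Fix $N$ and $\Gamma$, let $T$ be large, and put $\beta_k=T^{N+1-k}$ and $\eta=\ln(1+N\Gamma)$. Consider the chain with

$$s_{k,k-1}=e^{\beta_k}\quad(1\le k\le N),\qquad s_{k0}=\Gamma\quad(2\le k\le N),$$

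and all other gains zero.

With full-duplex decode-and-forward, Node $k$ sends messages $k,\dots,N$ to Node $k-1$. The users experience no interference, and the destination treats Nodes $2,\dots,N$ as noise. The rates defined by $R_k+\dots+R_N=\beta_k-\eta$ for all $k$ are therefore achievable. They satisfy $R_k/\beta_k\to1$ as $T\to\infty$, so

$$\sum_k\frac{kR_k}{\beta_k}\to\frac{N(N+1)}2. \tag{20}$$

Now consider any orthogonal linear protocol with $n$ channel uses. Let $n_{kj}$ of them be assigned to $(k,j)$, and put $m_k=\min_{1\le j\le k}n_{kj}$. Then $\sum_kkm_k\le n$.

Fix $k$. Let $\mathbf y'$ collect the destination's observations in the uses assigned to $(k,1)$. Let $\mathbf y''$ collect its observations in the other uses reserved for message $k$. All remaining observations are independent of $(W_k,\mathbf y',\mathbf y'')$.

Let $\mathbf v$ be what Node $k-1$ receives in the uses assigned to $(k,k)$. It is the sum of white noise and a signal of expected energy at most $ne^{\beta_k}$. Each user $j<k$ hears only Node $j+1$, so

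$$\mathbf y'=\mathbf B\mathbf v+\boldsymbol\zeta,$$

where $\boldsymbol\zeta$ is noise independent of $(W_k,\mathbf v)$. The matrix $\mathbf B$ factors through a space of dimension $n_{kj}$ for every $j\le k$, and hence has rank at most $m_k$. (For $k=1$, $\mathbf y'=\mathbf v$.) Let the rows of $\mathbf P$ form an orthonormal basis of the row space of $\mathbf B$. By data processing, the Gaussian entropy bound, and (1),

$$I(W_k;\mathbf y')\le I(W_k;\mathbf P\mathbf v)\le nD(m_k/n,e^{\beta_k})\le m_k\beta_k+n.$$

The transmitted signals contribute expected energy at most $nN\Gamma$ to $\mathbf y''$. The destination's noise in $\mathbf y''$ is independent of $W_k$, $\mathbf y'$ and the transmitted signals taken together. Hence $I(W_k;\mathbf y''\mid\mathbf y')\le n\eta$.

By Fano's inequality, reliable codes satisfy $R_k\le(m_k/n)\beta_k+1+\eta+o(1)$ as $n\to\infty$. Multiplying by $k/\beta_k$ and summing over $k$, we obtain

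$$\sum_k\frac{kR_k}{\beta_k}\le1+O(1/T)\quad\text{on }\mathcal L_\perp .$$

Comparison with (20) proves the lower bound.

## References

[1] A. Sendonaris, E. Erkip, and B. Aazhang, "User cooperation diversity—part I: system description," *IEEE Trans. Commun.*, vol. 51, pp. 1927–1938, Nov. 2003.

[2] J. N. Laneman, D. N. C. Tse, and G. W. Wornell, "Cooperative diversity in wireless networks: efficient protocols and outage behavior," *IEEE Trans. Inform. Theory*, vol. 50, pp. 3062–3080, Dec. 2004.

[3] W. Mesbah and T. N. Davidson, "Joint power and channel resource allocation for two-user orthogonal amplify-and-forward cooperation," *IEEE Trans. Wireless Commun.*, vol. 7, pp. 4681–4691, Nov. 2008.

[4] D. Tuninetti, "The capacity of the Gaussian cooperative two-user multiple access channel to within a constant gap," arXiv:1209.4238, 2012.

[5] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1545–1561, Apr. 2006.

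[6] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813, 2010.

[7] B. Schein, "Distributed coordination in network information theory," Ph.D. dissertation, Massachusetts Institute of Technology, 2001.

[8] Y. H. Ezzeldin, A. Sengupta, and C. Fragouli, "Wireless network simplification: the performance of routing," arXiv:1711.01007, 2017.

[9] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: a deterministic approach," *IEEE Trans. Inform. Theory*, vol. 57, pp. 1872–1905, Apr. 2011.

[10] W. Chang, S.-Y. Chung, and Y. H. Lee, "Gaussian relay channel capacity to within a fixed number of bits," arXiv:1011.5065, 2010.

[11] C. Nazaroglu, A. Özgür, and C. Fragouli, "Wireless network simplification: the Gaussian N-relay diamond network," arXiv:1103.2046, 2011.

[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

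[13] M. O. Hasna and M.-S. Alouini, "Outage probability of multihop transmission over Nakagami fading channels," *IEEE Commun. Lett.*, vol. 7, pp. 216–218, May 2003.

[14] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels—part I: polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2796–2815, Nov. 1998.
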